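\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sn}[1]{\|#1\|_{\rm s}}
\allowdisplaybreaks

\begin{document}
\title{Data-Driven Co-Design of Event-Triggered Network Systems by Uncoupled Local LMIs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the co-design of feedback gains and dynamic event-triggering rules for unknown discrete-time linear network systems from noisy data. The criterion of Wang, Sun, Wang, Allg\"ower and Chen consists of sufficient linear matrix inequalities (LMIs) for the whole network. We replace it by uncoupled LMIs, one per agent, which use only the data within a given graph radius and whose solutions are averaged once. If the earlier LMIs hold with normalized margin $\delta$, the local design succeeds with the same graph, thresholds and sampling interval. It gives exponential stability and a finite $\ell_2$-gain for every consistent network on that graph. For fixed sampling interval, and bounded thresholds, degree and system matrices, the radius is $O(1/\delta)$ on planar and doubling graphs and $O(\delta^{-1}\log N)$ on any graph with $N$ agents. Under agent-wise noise bounds, a robust version of the local problems gives a necessary and sufficient test for centralized quadratic stabilizability; this version uses multi-hop gains and small thresholds. For that test both radius bounds have the optimal order, the second when $N\ge\delta^{-2}$. Two examples show that the improvement is strict.
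\end{abstract}

\section{Introduction}

In a network system, physically coupled agents exchange their states over channels of limited capacity. An event-triggering scheme (ETS) lets an agent remain silent while its last message is accurate enough, and a dynamic ETS \cite{Girard} also lets it save unused tolerance for later. The trigger and the feedback gain affect each other, so they should be designed together.

When no model is available, the design has to work for all systems that explain the recorded data. For unstructured time-triggered feedback, the matrix S-lemma gives an exact condition for quadratic stabilization \cite{Waarde}. Aperiodic sampling and event-triggering were treated in \cite{Wildhagen,Persis}. The closest work to this paper is \cite{Wang}. Its Theorem~3 co-designs a distributed gain and a dynamic periodic ETS by means of a looped-functional. The condition is sufficient only, it concerns the undisturbed system, and it needs all the data in one place. Remarks~4--7 of \cite{Wang} point to conservatism, disturbance attenuation, the amount of data and the use of global information as remaining issues.

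Other work addresses parts of this list. Sparse gains are designed centrally in \cite{Eising}. The recent event-triggered co-design \cite{Yang} includes $H_\infty$ performance, but it is centralized and sufficient only, and it assumes globally exciting data. The methods of \cite{Steentjes,Nakano,Zaker} use subsystem data and give sufficient conditions through dissipativity or small-gain arguments. For known models, controllers of bounded range approximate the centralized linear-quadratic regulator on graphs of slow growth \cite{Shin,Zhou}. To our knowledge, none of these works shows that independent local computations on noisy data must succeed whenever a centralized design does, or determines how far the agents have to look.

We answer both questions. The contributions are as follows.
\begin{enumerate}
\item[\textbf{c1)}] We give uncoupled local LMIs that are implied by those of \cite[Theorem 3]{Wang} and are strictly weaker. Once their margin exceeds an explicit threshold, which decreases with the radius, they yield a one-hop gain and an ETS with exponential stability and a finite $\ell_2$-gain (Theorem~\ref{th:data}).
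\item[\textbf{c2)}] Under agent-wise noise bounds, a robust version of the local problems characterizes centralized quadratic stabilizability exactly, for any sampling interval and any bounded set of consistent networks. It returns a multi-hop gain and positive thresholds (Theorem~\ref{th:exact}).
\item[\textbf{c3)}] To certify a quadratic margin $\delta$, the worst-case radius is $\Theta(1/\delta)$ on planar and doubling graphs, and $\Theta(\delta^{-1}\log N)$ on general graphs when $N\ge\delta^{-2}$. The lower bounds hold for arbitrary local tests (Theorem~\ref{th:lower}).
\end{enumerate}

The averaging step adapts the IMS localization formula \cite{Cycon}, with partitions of unity of the kind used in coarse geometry \cite{Yu}. Accepting when all local margins exceed a threshold is in the spirit of Knabe's criterion for spin chains \cite{Knabe}, and local optima of linear programs were averaged in \cite{Floreen}.

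Section~\ref{sec:problem} describes the network and the data. Section~\ref{sec:main} contains the results and their proofs. Examples are given in Section~\ref{sec:examples}, and Section~\ref{sec:end} concludes.

\emph{Notation.} We write $|x|$ for the Euclidean norm, $\|L\|$ for the spectral norm, and $|x|_P^2=x^\top Px$. The agents are the vertices $\cV=\{1,\dots,N\}$ of a known connected undirected graph with distance $d$, closed balls $\cB(c,r)$ and maximum degree $\Delta$. Vectors and matrices are partitioned by agents. A matrix $L$ has \emph{range} $\ell$ if $L_{ij}=0$ whenever $d(i,j)>\ell$. The largest row or column sum of the array $(\|L_{ij}\|)$ is denoted by $\sn{L}$. This norm is submultiplicative. It bounds the spectral norm of the array, and hence $\|L\|$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Sampled-data control of network systems}

Consider the network
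\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+\omega(t),\qquad u(t)=K\hat x(t),
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and disturbance $\omega$. The unknown matrix $A$ has range one, and the unknown matrix $B$ is block diagonal. The block $\hat x_i(t)$ is the last state sent by agent $i$, and $\hat x(0)=x(0)$. Agents may transmit only at multiples of an integer $h\ge1$. Put
\[
A_h=A^h,\qquad B_h=\sum_{s=0}^{h-1}A^sB .
\]
A gain $K$ of range one is the distributed controller of \cite{Wang}. A gain of larger range requires relaying. Transmission delays are neglected throughout.

\subsection{Data-driven system representation for noisy data}

The columns of $X$, $U$ and $X^+$ record $T$ offline transitions, which may or may not be consecutive. Let $E_i$ select from $[x;u]$ the input $u_i$ and the states $x_j$ with $d(i,j)\le1$. The $i$th block row of $[A\ B]$ then has the form $\Theta_iE_i$, and
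\begin{equation}\label{eq:data}
X_i^+=\Theta_iZ_i+B_{w_i}W_i,\qquad Z_i=E_i[X;U].
\end{equation}
The matrix $B_{w_i}$ is known and has full column rank. The noise $W_i$ is unknown. For $\cI\subseteq\cV$, let $W_\cI$ stack the $W_i$ with $i\in\cI$.

\begin{Assumption}[Noise bounds]\label{as:noise}
For each $\cI$ in a finite list of subsets of $\cV$, with repetitions allowed, a symmetric matrix $\Phi_\cI$ is known such that
\[
\begin{bmatrix}W_\cI^\top\\ I\end{bmatrix}^\top\Phi_\cI\begin{bmatrix}W_\cI^\top\\ I\end{bmatrix}\succeq0 .
\]
\end{Assumption}

The global bound of \cite{Wang} is the case of the single set $\cI=\cV$. The bounds are called \emph{agent-wise} if every $\cI$ is a singleton. This case includes pointwise-in-time norm bounds.

Let $\Sigma$ be the set of pairs $(A,B)$, with the sparsity stated above, that satisfy \eqref{eq:data} for some noise obeying Assumption~\ref{as:noise}.

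\begin{Assumption}[Bounded consistent set]\label{as:b}
A number $b\ge1$ is known such that $\sn A,\sn B\le b$ on $\Sigma$.
\end{Assumption}

Both assumptions stand from now on, so $\Sigma$ is nonempty and compact. The LMIs of \cite[Theorem 3]{Wang} force $[X;U]$ to have full row rank, through their upper left block. As the noise set there is bounded, some $b$ exists whenever they are feasible. The same rank condition requires $T\ge n+m$, which we do not assume.

Take $p\in\mathbb R^n$ and a family $a=(a_{i,t})$, $i\in\cV$, $1\le t\le h$, where $a_{i,t}$ has as many entries as $Z_i$ has rows. Define
\begin{equation}\label{eq:adj}
p_h=p,\qquad \begin{bmatrix}p_{t-1}\\ q_t\end{bmatrix}=\sum_iE_i^\top a_{i,t},\qquad
\zeta_{\cI,t}=\begin{bmatrix}\sum_{i\in\cI}\big((X_i^+)^\top p_{i,t}-Z_i^\top a_{i,t}\big)\\ (B_{w_i}^\top p_{i,t})_{i\in\cI}\end{bmatrix},
\end{equation}
where $p_{i,t}$ is the $i$th block of $p_t$. With $h\times h$ multipliers $\Lambda^\cI\succeq0$, as in the full-block S-procedure \cite{Scherer}, put
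\[
\cN(\Lambda;p,a)=\sum_\cI\sum_{s,t=1}^h\Lambda^\cI_{st}\,\zeta_{\cI,s}^\top\Phi_\cI\zeta_{\cI,t}.
\]

\begin{Lemma}[Data-driven representation]\label{lem:rep}
Let $(A,B)\in\Sigma$, and choose $a_{i,t}=\Theta_i^\top p_{i,t}$ successively for $t=h,\dots,1$. Then $p_t=(A^\top)^{h-t}p$, $q_t=B^\top p_t$ and $\cN(\Lambda;p,a)\ge0$.
\end{Lemma}

\begin{IEEEproof}
The first two claims follow from $\sum_iE_i^\top\Theta_i^\top p_{i,t}=[A\ B]^\top p_t$. By \eqref{eq:data}, $\zeta_{\cI,t}=[W_\cI^\top;I](B_{w_i}^\top p_{i,t})_{i\in\cI}$. Hence the matrix $(\zeta_{\cI,s}^\top\Phi_\cI\zeta_{\cI,t})_{s,t}$ is positive semidefinite, and its inner product with $\Lambda^\cI$ is nonnegative.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

We first recall the ETS and prove a stability criterion. We then show how local designs are combined, for models in Subsection~\ref{sub:model} and for data in Subsection~\ref{sub:data}. Subsection~\ref{sub:lower} gives the lower bounds.

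\subsection{Distributed dynamic ETS}

Fix thresholds $\sigma_1^i,\sigma_2^{ij}\ge0$, where $\sigma_2^{ij}=0$ unless $i$ and $j$ are neighbors with equal state dimension. For weights $\Omega_i\succ0$ and matrices $C_{ij}$, let
\[
\rho_i(x,\hat x)=\sigma_1^i|x_i|_{\Omega_i}^2+\sum_j\sigma_2^{ij}|x_i-C_{ij}x_j|_{\Omega_i}^2-|x_i-\hat x_i|_{\Omega_i}^2 .
\]
At time $vh$, agent $i$ transmits and resets $\hat x_i$ to $x_i$ if $\eta_i+\theta_i\rho_i<0$. With $\rho_i$ evaluated after this decision, it sets
\begin{equation}\label{eq:eta}
\eta_i(vh+h)=(1-\lambda_i)\eta_i(vh)+\rho_i .
\end{equation}
Here $\eta_i(0)\ge0$, $\lambda_i,\theta_i>0$ and $1-\lambda_i-1/\theta_i\ge0$. The variable $\eta_i$ is held between samples. For $C_{ij}=I$ this is the ETS of \cite{Wang}; see Remark~\ref{rem:compare}. Write $\rho=\sum_i\rho_i$, $\eta=\sum_i\eta_i$, $\lambda=\min_i\lambda_i$ and $\Omega={\rm blkdiag}\{\Omega_i\}$.

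\begin{Lemma}[Non-negativity \cite{Wang}]\label{lem:eta}
We have $\eta_i(t)\ge0$ for all $i$ and $t$.
\end{Lemma}

\begin{IEEEproof}
Suppose $\eta_i(vh)\ge0$. After a transmission $\rho_i\ge0$, and otherwise $\rho_i\ge-\eta_i/\theta_i$. In both cases $\eta_i(vh+h)\ge(1-\lambda_i-1/\theta_i)\eta_i(vh)\ge0$.
\end{IEEEproof}

\subsection{Model-based stability analysis}

The next criterion is a standard dissipation argument. We record it because its constants must not depend on $N$.

\begin{Theorem}[Model-based stability criterion]\label{th:stab}
Let $(A,B)\in\Sigma$ and $\kappa\ge1$. Suppose that $\kappa^{-1}I\preceq\cP\preceq\kappa I$, $\Omega\succeq\kappa^{-1}I$, $\|K\|\le\kappa$, and
\begin{equation}\label{eq:diss}
|A_hx+B_hK\hat x|_\cP^2-|x|_\cP^2+h\rho(x,\hat x)\le-\kappa^{-1}|x|^2\quad\text{for all }x,\hat x .
\end{equation}
Then there are $C>0$ and $\gamma\in(0,1)$, depending only on $\kappa,\lambda,b,h$, such that the event-triggered system satisfies
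\begin{equation}\label{eq:iss}
|x(t)|^2+\eta(t)\le C\gamma^t\big(|x(0)|^2+\eta(0)\big)+C\sum_{s<t}\gamma^{t-s}|\omega(s)|^2 .
\end{equation}
In particular it is exponentially stable, and its $\ell_2$-gain from $\omega$ to $x$ is at most $\sqrt{C/(1-\gamma)}$.
\end{Theorem}

\begin{IEEEproof}
Put $\mathcal W_v=|x(vh)|_\cP^2+h\eta(vh)$ and $\epsilon=\min\{\kappa^{-2},\lambda\}\in(0,1)$. Write $x(vh+h)=x^\circ+\omega_v$, where $x^\circ=A_hx(vh)+B_hK\hat x(vh)$ and $|\omega_v|^2\le hb^{2h}\sum_{s=vh}^{vh+h-1}|\omega(s)|^2$. By \eqref{eq:eta}, \eqref{eq:diss} and Lemma~\ref{lem:eta},
\[
|x^\circ|_\cP^2+h\eta(vh+h)\le(1-\epsilon)\mathcal W_v .
\]
Young's inequality gives $\mathcal W_{v+1}\le(1-\epsilon^2)\mathcal W_v+(1+1/\epsilon)\kappa|\omega_v|^2$. This proves \eqref{eq:iss} at the sampling instants.

At time $vh$, the bound $\eta(vh+h)\ge0$ gives $\rho(x,\hat x)\ge-\eta$. Also, \eqref{eq:diss} gives $h\rho(x,x)\le|x|_\cP^2$. Therefore $h|x-\hat x|_\Omega^2=h\rho(x,x)-h\rho(x,\hat x)\le\mathcal W_v$. So $|u(vh)|^2$ is at most a constant times $\mathcal W_v$, and fewer than $h$ steps of \eqref{eq:sys} extend the estimate to every $t$.
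\end{IEEEproof}

\subsection{Model-based controller design}\label{sub:model}

The decision variable is $V=(P,G,Y,\Omega^z)$, where $G$ is a slack matrix as in \cite{Oliveira,Wang}. Fix real numbers $\alpha_0,\dots,\alpha_h$ with $\sum_t|\alpha_t|\le1$. Define
\begin{align}
\varrho(z,\hat z)&=\sum_i\Big(\sigma_1^i|z_i|^2_{\Omega_i^z}+\sum_j\sigma_2^{ij}|z_i-z_j|^2_{\Omega_i^z}-|z_i-\hat z_i|^2_{\Omega_i^z}\Big),\notag\\
J_{AB}(V;\xi)&=|z|_P^2-|y|_P^2+2p^\top Gy-2p^\top(A_hGz+B_hY\hat z)-h\varrho(z,\hat z),\label{eq:J}
\end{align}
where $y=\alpha_0z+\sum_{t=1}^h\alpha_t(A^\top)^{h-t}p$. This form is linear in $V$. We use it in two modes.
\begin{itemize}
\item \emph{Structured mode.} Here $\xi=(z,\hat z,p)$ and $P\succeq0$. The matrices $G$ and $\Omega^z\succeq0$ are block diagonal, and $Y$ has range one.
\item \emph{Free mode.} Here $\xi=(z,p)$, $\hat z=z$, $\alpha=(0,\dots,0,1)$, $G=P\succeq0$, $\Omega^z=0$, and $Y$ is arbitrary. If $Y=KP$ and $A_K=A_h+B_hK$, then
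\begin{equation}\label{eq:free}
J_{AB}=|z|_P^2+|p|_P^2-2p^\top A_KPz=|z-A_K^\top p|_P^2+p^\top(P-A_KPA_K^\top)p .
\end{equation}
\end{itemize}
In either mode, $\cK$ is the compact convex set of such $V$ whose four matrices have norm at most one.

Let $D$ be the matrix of range one for which $(Dz)_i$ stacks $(\sigma_1^i)^{1/2}z_i$ and the vectors $(\sigma_2^{ij})^{1/2}(z_i-z_j)$. Put
\[
\chi=2h^2b^{2h}\big(10+\sn D^2\big),
\]
where the term $\sn D^2$ is omitted in the free mode.

A \emph{window system of radius} $r\ge1$ consists of numbers $\varphi_c(i)\ge0$, $c,i\in\cV$, that vanish for $d(c,i)>r$ and satisfy $\sum_c\varphi_c(i)^2=1$. Its \emph{roughness} is
\[
\vartheta=\max_{d(i,j)\le1}|\varphi(i)-\varphi(j)|,\qquad \varphi(i)=(\varphi_c(i))_{c\in\cV}.
\]
We also write $\varphi_c$ for the matrix that multiplies the $i$th block by $\varphi_c(i)$.

\begin{Lemma}[Windows]\label{lem:win}
There is a window system of radius $r$ with
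\begin{enumerate}
\item[(a)] $\vartheta\le4\ln(4N)/r$ on every graph, and $\vartheta=0$ if $r$ is at least the diameter;
\item[(b)] $\vartheta\le4\sqrt{C_{\rm d}}/r$ on a doubling graph, that is, if $\#\cB(i,s)\le C_{\rm d}\,\#\cB(i,s/2)$ for all $i$ and $s$;
\item[(c)] $\vartheta\le4C_0/r$ on a planar graph, where $C_0$ is an absolute constant.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
We take $\varphi(i)=\psi(i)/|\psi(i)|$, so that $|\varphi(i)-\varphi(j)|\le2|\psi(i)-\psi(j)|/|\psi(i)|$. Let $i$ and $j$ be neighbors.

(a) Put $s=\ln(4N)/(2r)$ and $\psi_c(i)=\max\{e^{-sd(c,i)}-e^{-sr},0\}$. Then $\sqrt Ne^{-sr}=1/2\le|\psi(i)|$ and $|\psi_c(i)-\psi_c(j)|\le(e^s-1)(\psi_c(i)+e^{-sr})$. Hence $\vartheta\le\min\{2,4(e^s-1)\}\le8s$. If $r$ is at least the diameter, take $\varphi_1\equiv1$ and all other windows zero.

(b) Put $\psi_c(i)=\max\{r-d(c,i),0\}$. Then $|\psi(i)|^2\ge(r/2)^2\#\cB(i,r/2)$ and $|\psi(i)-\psi(j)|^2\le\#\cB(i,r)$.

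(c) We use the padded decomposition theorem \cite{KPR}, in the form given in \cite{KLMN}. For an absolute $C_0\ge1$, every planar graph has a random partition into sets of $d$-diameter at most $r$ such that each ball $\cB(i,r/C_0)$ lies in one set with probability at least $1/2$. Choose a center in each set. Let $f_c(i)$ be zero unless $c$ is the center of the set containing $i$. In that case let it be the distance from $i$ to the complement of the set, capped at $r$. For every outcome, $\sum_c(f_c(i)-f_c(j))^2\le2$. Put $\psi_c(i)=(\mathbb Ef_c(i)^2)^{1/2}$. The triangle inequality in $L^2$ gives $|\psi(i)-\psi(j)|^2\le2$, and padding gives $|\psi(i)|^2\ge r^2/(2C_0^2)$.
\end{IEEEproof}

The windows depend on the graph alone. Those in (a) and (b) are computed from local distances, given $N$ in (a). Those in (c) need one preprocessing of the graph.

\begin{Lemma}[Gluing]\label{lem:glue}
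Let $V^c\in\cK$, $c\in\cV$, be arbitrary. Define, separately for each of the four matrices,
\begin{equation}\label{eq:glue}
V=\sum_c\varphi_cV^c\varphi_c .
\end{equation}
Then $V\in\cK$, its matrices have range $2r$, and for all $(A,B)\in\Sigma$ and all $\xi$,
\[
\Big|J_{AB}(V;\xi)-\sum_cJ_{AB}(V^c;\varphi_c\xi)\Big|\le\chi\vartheta|\xi|^2 .
\]
\end{Lemma}

\begin{IEEEproof}
The map $\cU v=(\varphi_cv)_c$ is an isometry. For matrices $M^c$, put $\mathbf M={\rm blkdiag}\{M^c\}$ and $M=\sum_c\varphi_cM^c\varphi_c=\cU^\top\mathbf M\cU$. Thus gluing preserves norm bounds and semidefiniteness. Since $M_{ij}=\sum_c\varphi_c(i)\varphi_c(j)M^c_{ij}$, it preserves sparsity patterns, and $M$ has range $2r$.

Let $L$ have range $h$, and put $\mathbf L=I_N\otimes L$. The $(c,i)$ block of $(\cU L-\mathbf L\cU)v$ is $\sum_j(\varphi_c(i)-\varphi_c(j))L_{ij}v_j$. Since $|\varphi(i)-\varphi(j)|\le d(i,j)\vartheta$, its Euclidean norm over $c$ is at most $h\vartheta\sum_j\|L_{ij}\||v_j|$. Hence
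\[
\|\cU L-\mathbf L\cU\|\le h\vartheta\sn L .
\]
If $R$ also has range $h$ and $\|\mathbf M\|\le1$, it follows that
\begin{align*}
\Big|(L\xi)^\top MR\xi-\sum_c(L\varphi_c\xi)^\top M^cR\varphi_c\xi\Big|
&=\big|(\cU L\xi)^\top\mathbf M\,\cU R\xi-(\mathbf L\cU\xi)^\top\mathbf M\mathbf R\,\cU\xi\big|\\
&\le2h\vartheta\sn L\sn R|\xi|^2 .
\end{align*}
The form \eqref{eq:J} is a sum of seven terms of this type. Their middle matrices are $P,P,G,G,Y$, ${\rm blkdiag}\{I\otimes\Omega_i^z\}$ and $\Omega^z$. The corresponding products $\sn L\sn R$ are at most
\[
1,\quad b^{2h},\quad 2b^h,\quad 2b^h,\quad 2hb^h,\quad h\sn D^2,\quad 2h .
\]
Their sum is at most $hb^{2h}(10+\sn D^2)$. In the free mode the last two terms are absent.
\end{IEEEproof}

No agreement between the $V^c$ is needed in Lemma~\ref{lem:glue}. Each agent $c$ can therefore solve the following problem on its own: find $V^c\in\cK$ such that
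\begin{equation}\label{eq:local}
J_{AB}(V^c;\xi)\ge\delta|\xi|^2\quad\text{for all }(A,B)\in\Sigma\text{ and all }\xi\text{ supported in }\cB(c,r).
\end{equation}
For a known model, $\Sigma$ is a singleton and \eqref{eq:local} is an LMI. Let $\delta_c(r)$ be the largest feasible $\delta$. Let $\delta^*$ be the largest feasible $\delta$ when the support restriction is dropped. Thus $\delta^*$ is the margin of the centralized problem.

\begin{Theorem}[Local co-design]\label{th:model}
In either mode, and for any window system of radius $r$,
\begin{equation}\label{eq:sandwich}
\delta^*\le\min_c\delta_c(r)\le\delta^*+\chi\vartheta .
\end{equation}
Suppose that the $V^c$ satisfy \eqref{eq:local} with $\mu:=\delta-\chi\vartheta>0$, and let $V$ be given by \eqref{eq:glue}.
\begin{enumerate}
\item[(a)] In the structured mode $G$ is invertible. Take
\[
K=YG^{-1},\qquad\Omega_i=G_i^{-\top}\Omega_i^zG_i^{-1},\qquad C_{ij}=G_iG_j^{-1}\ \text{ when }\sigma_2^{ij}>0.
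\]
This gain has range one.
\item[(b)] In the free mode put $\beta=hb^h$ and $\nu=\lceil\mu^{-1}\ln(2\beta/\mu)\rceil$. Take
\[
K=Y\sum_{k=0}^{\nu-1}(I-P)^k,\qquad\Omega_i=\frac{2\beta^2}{h\mu^3}I,\qquad C_{ij}=I,
\]
and any thresholds with $\|D\|^2\le\mu^4/(8\beta^2)$. This gain has range $2r\nu$.
\end{enumerate}
In both cases the hypotheses of Theorem~\ref{th:stab} hold for all $(A,B)\in\Sigma$, with a common $\cP$ and with $\kappa=4hb^{2h}/\mu^2$.
\end{Theorem}

\begin{IEEEproof}
A centralized solution solves every local problem, which gives the first inequality in \eqref{eq:sandwich}. Conversely, $\varphi_c\xi$ is supported in $\cB(c,r)$ and $\sum_c|\varphi_c\xi|^2=|\xi|^2$. So \eqref{eq:local} and Lemma~\ref{lem:glue} give
\begin{equation}\label{eq:global}
J_{AB}(V;\xi)\ge(\delta-\chi\vartheta)|\xi|^2\quad\text{for all }(A,B)\in\Sigma\text{ and all }\xi.
\end{equation}
This proves the second inequality. Now let $\mu>0$, fix $(A,B)\in\Sigma$, and write $x^+=A_hx+B_hK\hat x$.

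(a) In \eqref{eq:global}, the choice $p=0$, $\hat z=z$ gives $P\succeq\mu I$, because $\varrho(z,z)\ge0$. In particular $\mu\le1$. The choice $p=z=0$ gives $h\Omega^z\succeq\mu I$. The choice $z=\hat z=0$ gives $2p^\top Gy\ge\mu|p|^2$ with $|y|\le b^h|p|$. Hence $G$ is invertible and $\|G^{-1}\|\le2b^h/\mu$. Together with $V\in\cK$, these estimates give the required bounds on $K$, $\Omega$ and $\cP=G^{-\top}PG^{-1}$.

Put $z=G^{-1}x$, $\hat z=G^{-1}\hat x$, $z^+=G^{-1}x^+$ and $p=\cP x^+$. Then $\varrho(z,\hat z)=\rho(x,\hat x)$ and
\[
2p^\top Gy-|y|_P^2=2(z^+)^\top Py-|y|_P^2\le|z^+|_P^2=|x^+|_\cP^2 .
\]
Therefore $\mu|x|^2\le\mu|z|^2\le J_{AB}\le|x|_\cP^2-|x^+|_\cP^2-h\rho$, which implies \eqref{eq:diss}.

(b) Taking $p=0$ gives $\mu I\preceq P\preceq I$. The sum defining $K$ is a polynomial approximation of $P^{-1}$, a classical device for band matrices \cite{Demko}. It gives $\|K\|\le1/\mu$ and $\|KP-Y\|\le(1-\mu)^\nu\le\mu/(2\beta)$. As $\|B_h\|\le\beta$, replacing $Y$ by $KP$ leaves a margin $\mu/2$ in \eqref{eq:global}.

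Put $\cP=P^{-1}$, $z=\cP x$, $p=\cP x^+$ and $e=x-\hat x$. Then $A_KPz=x^++B_hKe$, so \eqref{eq:free} gives
\[
|x^+|_\cP^2-|x|_\cP^2\le-\frac\mu2\big(|z|^2+|p|^2\big)+\frac{2\beta}{\mu}|p||e|\le-\frac\mu2|x|^2+\frac{2\beta^2}{\mu^3}|e|^2 .
\]
Also, $h\rho\le(\mu/4)|x|^2-(2\beta^2/\mu^3)|e|^2$. Adding these proves \eqref{eq:diss}. The remaining bounds follow from $I\preceq\cP\preceq\mu^{-1}I$ and $\Omega\succeq I$.
\end{IEEEproof}

\subsection{Data-driven controller design}\label{sub:data}

We now remove $(A,B)$ from \eqref{eq:local}. With $p_t,q_t$ from \eqref{eq:adj} and $y=\alpha_0z+\sum_{t=1}^h\alpha_tp_t$, put
\[
\hat J(V;\xi,a)=|z|_P^2-|y|_P^2+2p^\top Gy-2p_0^\top Gz-2\sum_{t=1}^hq_t^\top Y\hat z-h\varrho(z,\hat z).
\]
Agent $c$ looks for $V^c\in\cK$ and its own multipliers $\Lambda^\cI\succeq0$ such that
\begin{equation}\label{eq:lmi}
\hat J(V^c;\xi,a)-\cN(\Lambda;p,a)\ge\delta|\xi|^2
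\end{equation}
for all $\xi$ supported in $\cB(c,r)$ and all $a$ with $a_{i,t}=0$ whenever $d(c,i)>r+h-t$.

This asks that a quadratic form, affine in $(V^c,\Lambda)$, be nonnegative on a coordinate subspace. It is therefore an LMI. It involves only data and blocks of $V^c$ from $\cB(c,r+h)$, and the other blocks may be set to zero. For fixed $r$, $h$, $\Delta$ and agent dimensions, its order is bounded independently of $N$ and $T$.

\begin{Theorem}[Data-driven local co-design]\label{th:data}
Under Assumptions~\ref{as:noise} and~\ref{as:b}, the following statements hold.
\begin{enumerate}
\item[(i)] Suppose that every agent solves \eqref{eq:lmi} with a common $\delta>\chi\vartheta$. Then the gain and the ETS of Theorem~\ref{th:model} achieve \eqref{eq:iss} for all $(A,B)\in\Sigma$. The constants depend only on $\delta-\chi\vartheta$, $\lambda$, $b$ and $h$.
\item[(ii)] Let the noise list contain the global bound of \cite{Wang}. Suppose that the LMIs of \cite[Theorem 3]{Wang}, read as in Remark~\ref{rem:compare}, have a solution with $K_c$ of range one. Scale it so that $P,G,K_c,\Omega^z$ have norm at most one, and let the left sides of those LMIs be $\preceq-\delta_0I$ with $\delta_0>0$. Then \eqref{eq:lmi} is feasible in the structured mode with the same thresholds and with
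\[
\delta=\delta_0/5,\qquad\alpha_0=(-\tfrac12)^h,\qquad\alpha_t=\tfrac12(-\tfrac12)^{h-t}\quad(1\le t\le h).
\]
One $V^c$ serves for all $c$, all $r$ and all integers $h\in[\underline h,\bar h]$. Thus (i) applies whenever $\chi\vartheta<\delta_0/5$.
\item[(iii)] Let $B_{w_i}=I$, let the noise list contain $W_iW_i^\top\preceq\bar w^2I$ with $\bar w>0$, and let $Z_iZ_i^\top\succeq(\bar w/\epsilon)^2I$, for every $i$. Let $\delta^\circ$ be the centralized margin of the true network alone, in either mode. There are $\epsilon_0,C_1>0$, depending only on $b,h,\Delta$, such that for $0<\epsilon\le\epsilon_0$ the LMI \eqref{eq:lmi} is feasible with $\delta=\delta^\circ-C_1\epsilon$ for all $c$ and $r$.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
(i) Fix $(A,B)\in\Sigma$ and $\xi$ supported in $\cB(c,r)$, and choose $a$ as in Lemma~\ref{lem:rep}. Then $p_t$ is supported in $\cB(c,r+h-t)$, so $a$ is admissible in \eqref{eq:lmi}. By Lemma~\ref{lem:rep}, $\hat J=J_{AB}$ and $\cN\ge0$. Hence \eqref{eq:local} holds, and Theorems~\ref{th:model} and~\ref{th:stab} apply.

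(ii) Symbols not defined here are those of \cite{Wang}, and $Y=K_c$. The two LMIs there are affine in $h$, so they hold throughout $[\underline h,\bar h]$. Take arbitrary $z_0,\dots,z_h,\hat z\in\mathbb R^n$ and $g_1,\dots,g_h\in\mathbb R^{n+m}$. For $1\le t\le h$ put
\[
\pi_t=z_{t-1}+2z_t,\qquad\zeta_t=\big[(X^+)^\top\pi_t-[X;U]^\top g_t;\ B_w^\top\pi_t\big].
\]
For $0\le t<h$, let $\xi_t$ stack $z_t$, $z_{t+1}$, $z_0$, $z_h$, the mean of $z_0,\dots,z_t$, the mean of $z_t,\dots,z_h$, and $\hat z$. Note that $\mathcal D^\top\xi_t=\pi_{t+1}$.

Eliminate the last block of each LMI by a Schur complement, which keeps the bound $-\delta_0I$. Combine the results with weights $t/h$ and $1-t/h$, and evaluate at $(g_{t+1},\xi_t)$. The terms in $\Xi_0,\Xi_a,\Xi_b,M_1,M_2$ form the right side of \cite[(21)]{Wang}. That estimate does not use the dynamics. For any sequence, it bounds from above the increment from $t$ to $t+1$ of
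\[
|z_t|_P^2+2\phi_1^\top(t)S\phi_2(t)+(h-t)\sum_{s=0}^{t-1}|z_{s+1}-z_s|^2_{R_1}-t\sum_{s=t}^{h-1}|z_{s+1}-z_s|^2_{R_2}.
\]
(This is the functional whose increment is displayed in \cite[(19)]{Wang}.) All terms except the first vanish at $t=0$ and at $t=h$. Sum over $t$, and keep only four blocks of $\xi_{h-1}$ on the right. With the multiplier $\varepsilon>0$ of \cite{Wang}, this gives
\begin{multline}\label{eq:sum}
|z_h|_P^2-|z_0|_P^2+h\varrho(z_0,\hat z)+\sum_{t=1}^h\Big(2g_t^\top[Gz_{t-1};Y\hat z]-2\pi_t^\top Gz_t+\varepsilon\zeta_t^\top\Phi_\cV\zeta_t\Big)\\
\le-\delta_0\big(|z_0|^2+|\hat z|^2+|z_{h-1}|^2+|z_h|^2\big).
\end{multline}

Now let $(\xi,a)$ be given. Choose $g_t=[p_{t-1};q_t]$, $z_0=z$ and $z_t=(p_t-z_{t-1})/2$. Then $\pi_t=p_t$, $\zeta_t=\zeta_{\cV,t}$, and $z_h=y$ for the stated weights, which satisfy $\sum_t|\alpha_t|=1$. The terms $2p_{t-1}^\top Gz_{t-1}-2p_t^\top Gz_t$ telescope to $2p_0^\top Gz-2p^\top Gy$. So the left side of \eqref{eq:sum} equals $\cN-\hat J$, with $\Lambda^\cV=\varepsilon I$ and all other multipliers zero. Finally, $|p|^2\le5(|z_{h-1}|^2+|z_h|^2)$, which gives \eqref{eq:lmi} with $\delta=\delta_0/5$.

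(iii) Let $(A,B)$ be the true network, and let $V$ attain $\delta^\circ$. Write $a_{i,t}=\Theta_i^\top p_{i,t}+f_{i,t}$. Then
\[
[p_{t-1};q_t]=[A\ B]^\top p_t+\sum_iE_i^\top f_{i,t},
\]
and the last sum has norm at most $\sqrt{\Delta+1}\,|f|$. Iterating $h$ times and using $V\in\cK$, we obtain $C_2=C_2(b,h,\Delta)\ge1$ with
\[
|\hat J-J_{AB}|\le C_2(|\xi||f|+|f|^2),\qquad\sum_{t=1}^h|p_t|^2\le C_2(|\xi|^2+|f|^2).
\]
For $\cI=\{i\}$ and $\Phi_\cI={\rm blkdiag}\{-I,\bar w^2I\}$,
\[
\zeta_{\cI,t}^\top\Phi_\cI\zeta_{\cI,t}=\bar w^2|p_{i,t}|^2-|W_i^\top p_{i,t}-Z_i^\top f_{i,t}|^2\le2\bar w^2|p_{i,t}|^2-\frac{\bar w^2}{2\epsilon^2}|f_{i,t}|^2 .
\]
Take these multipliers equal to $(\epsilon/\bar w^2)I$ and all others zero. Using $C_2|\xi||f|\le\epsilon C_2^2|\xi|^2+|f|^2/(4\epsilon)$, we get
\[
\hat J-\cN\ge\big(\delta^\circ-(2C_2+C_2^2)\epsilon\big)|\xi|^2+\Big(\frac1{4\epsilon}-C_2-2\epsilon C_2\Big)|f|^2 .
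\]
The last coefficient is nonnegative for $\epsilon\le\epsilon_0:=1/(12C_2)$.
\end{IEEEproof}

By Lemma~\ref{lem:win}, part (ii) needs only $r=O(\chi/\delta_0)$ on planar and doubling graphs, and $r=O(\chi\delta_0^{-1}\log N)$ on any graph. If \eqref{eq:lmi} is imposed for each $h\in[\underline h,\bar h]$ with a common $V^c$, and $\chi$ is evaluated at $\bar h$, one structured design serves every constant sampling interval in that range, as in \cite{Wang}.

\begin{Remark}[Comparison]\label{rem:compare}
\emph{Three points make the comparison with \cite{Wang} precise.}

\emph{First, we read $\mathcal Q^z$ there as the matrix of $\varrho$, as \cite[(23)]{Wang} requires. The preprint prints $\sigma_1^i\Omega_i^z$ in place of $\Omega_i^z$ in the error term. For $\sigma_1^i\le1$ the printed LMIs are stronger, so (ii) covers them too.}

\emph{Second, the triggering matrix $\Omega_b=G^{-\top}\Omega_b^zG^{-1}$ returned in \cite{Wang} corresponds to $C_{ij}=G_iG_j^{-1}$, as here. It gives $C_{ij}=I$ when $G_i=G_j$. If such equalities are imposed in the local problems, the glued blocks satisfy $\|G_i-G_j\|\le\sum_c|\varphi_c(i)^2-\varphi_c(j)^2|\le2\vartheta$. Now $G_i^{-1}(x_i-x_j)=z_i-z_j+G_i^{-1}(G_i-G_j)z_j$. Hence, for $\vartheta\le\mu$, replacing $C_{ij}$ by $I$ changes $h\rho$ by $O(\vartheta/\mu)|z|^2$, with a constant depending on $b,h,\Delta$ and the thresholds. The term $\mu|z|^2$ in the proof of Theorem~\ref{th:model}(a) absorbs this once $\vartheta/\mu^2$ is small.}

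\emph{Third, the set $\Sigma_{AB}$ of \cite{Wang} also contains matrices that violate the known graph. They cannot be the true network, and we make no claim about them.}
\end{Remark}

The multipliers in \eqref{eq:lmi} can be conservative when the noise is large. With agent-wise bounds they can be avoided. In that case $\Sigma$ is a product of sets $\Sigma_i$ of admissible $\Theta_i$, and \eqref{eq:local} involves only the $\Theta_i$ with $d(c,i)<r+h$. So $\delta_c(r)$ itself is determined by the data in $\cB(c,r+h)$.

\begin{Theorem}[Necessary and sufficient local condition]\label{th:exact}
Let the noise bounds be agent-wise, and use the free mode. For any $h\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are an unstructured gain $K$ and a matrix $\cP\succ0$ such that $(A_h+B_hK)^\top\cP(A_h+B_hK)\prec\cP$ for all $(A,B)\in\Sigma$.
\item[(b)] $\delta^*>0$.
\item[(c)] For some window system, every agent has $\delta_c(r)>\chi\vartheta$.
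\item[(d)] Some gain and some ETS with all $\sigma_1^i>0$ satisfy the hypotheses of Theorem~\ref{th:stab} on $\Sigma$ with a common $\cP$.
\end{enumerate}
In that case every window system with $\chi\vartheta\le\delta^*/2$ satisfies (c), and Theorem~\ref{th:model}(b) applies with $\mu=\delta^*/2$. For fixed $b$ and $h$, it suffices to take $r=O(1/\delta^*)$ on planar and doubling graphs, and $r=O((\log N)/\delta^*)$ on any graph.
\end{Theorem}

\begin{IEEEproof}
Assume (a), and put $P=\cP^{-1}$ and $Y=KP$. By a Schur complement, $A_KPA_K^\top\prec P$. So the form \eqref{eq:free} is positive definite, uniformly on the compact set $\Sigma$. Scaling $(P,Y)$ into $\cK$ gives (b).

Assume (b). Lemma~\ref{lem:win} provides windows of the stated radii with $\chi\vartheta\le\delta^*/2$. For all such windows, $\delta_c(r)\ge\delta^*\ge\chi\vartheta+\delta^*/2$ by \eqref{eq:sandwich}. This gives (c) and the final assertions.

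Theorem~\ref{th:model}(b) shows that (c) implies (d). Setting $\hat x=x$ in \eqref{eq:diss} shows that (d) implies (a).
\end{IEEEproof}

Statement (a) is informativity for quadratic stabilization in the sense of \cite{Waarde}, applied to the sampled network. On planar and doubling graphs, the radius, the range of the gain and the admissible $\|D\|$ therefore depend on the centralized margin but not on $N$.

\begin{Remark}[Computation]
\emph{Problem \eqref{eq:local} is convex but has infinitely many constraints. Replace each $\Sigma_i$ by a finite $\epsilon$-dense subset. Every consistent $[A\ B]$ is then within $\sqrt{\Delta+1}\,\epsilon$ of a retained one, so $J_{AB}$ changes by at most $C(b,h,\Delta)\epsilon|\xi|^2$. A solution of the resulting finite LMI system solves \eqref{eq:local} with the margin reduced by $C(b,h,\Delta)\epsilon$. The number of these LMIs is exponential in the number of parameters in the ball, but does not depend on the rest of the network. In contrast, \eqref{eq:lmi} has polynomial size.}
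\end{Remark}

\subsection{Optimality of the radius}\label{sub:lower}

In a \emph{test of radius} $R$, each agent $c$ accepts or rejects by an arbitrary deterministic rule. The rule may use the whole graph, $b$, the noise bounds, and the data $X_i,U_i,X_i^+$ for $i\in\cB(c,R)$. The test rejects if some agent rejects. It is \emph{sound} if unanimous acceptance implies statement (a) of Theorem~\ref{th:exact}. For fixed windows, statement (c) is a sound test of radius $r+h$.

\begin{Theorem}[Lower bounds]\label{th:lower}
Let $h=1$ and $b=2$. Consider scalar agents whose data are known to be noise-free, and let $\delta^*$ be the free-mode margin.
\begin{enumerate}
\item[(i)] On a ring with $N\ge2R+4$, every sound test of radius $R$ rejects some data with $\delta^*\ge1/(6R+9)$.
\item[(ii)] For all integers $L\ge2$ and $g\ge3$, there is a graph with $\Delta=4$ and $N\le2L\,3^g$ on which every sound test with $2R+4\le gL$ rejects some data with $\delta^*\ge1/(42L)$.
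\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
We use indistinguishable neighborhoods, as in \cite{Linial}. Take $B=0$ and the separate transitions $X=[I\ 0]$, $U=[0\ I]$, $X^+=[A\ 0]$, so that $\Sigma=\{(A,0)\}$. In both parts, $A$ will have eigenvalue one and satisfy $\|A\|\le1$ and $\sn A\le2$. By soundness, some agent $c$ rejects.

Let $\tilde A$ be obtained from $A$ by zeroing the rows and columns outside $\cB(c,R+1)$. Agent $c$ sees the same data for $(\tilde A,0)$, so it rejects these too. Suppose that $\sum_{k\ge0}\|\tilde A^k\|^2\le\ell$. Put $P=\ell^{-1}\sum_{k\ge0}\tilde A^k(\tilde A^k)^\top$ and $Y=0$. Then $\ell^{-1}I\preceq P\preceq I$ and $P-\tilde AP\tilde A^\top=\ell^{-1}I$. Since $\|\tilde A\|\le1$, \eqref{eq:free} gives
\[
J_{\tilde A0}\ge\ell^{-1}\big(|z-\tilde A^\top p|^2+|p|^2\big)\ge\frac{|z|^2+|p|^2}{3\ell}.
\]
So the rejected data have $\delta^*\ge1/(3\ell)$. It remains to choose $A$ and to bound $\ell$.

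(i) Let $A$ be the cyclic shift. Then $\tilde A^{2R+3}=0$, so $\ell=2R+3$ works.

(ii) By the Erd\H{o}s--Sachs theorem \cite{ES}, there is a connected $4$-regular graph of girth at least $g$ with at most $3^g$ vertices. Call them branch vertices. Orient the graph along an Euler tour, and subdivide each edge into a directed path of $L$ edges. For an edge $j\to i$, put $A_{ij}=1/\sqrt2$ if it touches a branch vertex, and $A_{ij}=1$ otherwise. All other entries are zero.

Up to row and column permutations, $A$ is a direct sum of copies of $[1]$, of $[1\ 1]/\sqrt2$ and of its transpose. Hence $\|A\|=1$. The vector equal to $\sqrt2$ on branch vertices and to $1$ elsewhere is fixed by $A$.

Give phase $0$ to the branch vertices and phase $s$ to the $s$th inner vertex of each path. The matrix $\tilde A$ advances the phase by one modulo $L$. Let $F$ be the restriction of $\tilde A^L$ to phase $0$. The subdivided graph has girth at least $gL>2R+3$, so $\cB(c,R+1)$ induces a tree. Thus $2F$ is the adjacency matrix of an oriented forest with in-degrees and out-degrees at most two.

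Root each tree. Following the splitting used in \cite{Haagerup}, write $F=F_\uparrow+F_\downarrow$ according to whether an edge points toward or away from the root. The matrix $F_\uparrow$ has at most one nonzero entry per column and two per row, and the reverse holds for $F_\downarrow$. Both norms are therefore at most $2^{-1/2}$. A downward step cannot be followed by an upward one, so $F_\uparrow F_\downarrow=0$. Hence
\[
\|F^9\|=\Big\|\sum_{j=0}^9F_\downarrow^{9-j}F_\uparrow^j\Big\|\le10\cdot2^{-9/2}<\tfrac12 .
\]
The matrix $\tilde A^{10L}$ preserves each phase, and on phase $s$ it equals $\tilde A^sF^9\tilde A^{L-s}$. So $\|\tilde A^{10L}\|\le1/2$ and $\sum_k\|\tilde A^k\|^2\le40L/3$. Take $\ell=14L$.
\end{IEEEproof}

Consider sound tests that accept all data with $\delta^*\ge\delta$. Rings are planar and doubling, so (i) forces $R=\Omega(1/\delta)$ on these classes. For $\delta\le1/84$ and $N\ge\delta^{-2}$, take $L=\lfloor1/(42\delta)\rfloor$ and $g=\lfloor\log_3(N/(2L))\rfloor$ in (ii). This forces $R=\Omega(\delta^{-1}\log N)$ on graphs with at most $N$ agents. Both bounds match Theorem~\ref{th:exact}.

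\section{Examples}\label{sec:examples}

Both examples are verified analytically. The agents are scalar and $B_{w_i}=I$. If the LMIs of \cite[Theorem 3]{Wang} are feasible, we may put $g_t=[A\ B]^\top\pi_t$ in \eqref{eq:sum} for the true network and drop the nonnegative noise terms. This gives
\begin{equation}\label{eq:nec}
|z_h|_P^2-|z_0|_P^2+h\varrho(z_0,\hat z)+2\sum_{t=1}^h(z_{t-1}+2z_t)^\top(AGz_{t-1}+BY\hat z-Gz_t)<0
\end{equation}
whenever $(z_0,\hat z,z_{h-1},z_h)\ne0$. Let $\mathbf e$ be the first unit vector.

\subsection{Comparison for one-hop gains}

On a ring with $N\ge3$, let
\[
x_i(t+1)=2x_i(t)+\tfrac14\big(x_{i-1}(t)+x_{i+1}(t)\big)+u_i(t),
\]
and take $h=2$, $\sigma_1^i=1/200$ and $\sigma_2^{ij}=0$. For $z_1=\mathbf e$ and $z_0=z_2=\hat z=0$, the left side of \eqref{eq:nec} is $-4G_1+4G_1=0$. So the LMIs of \cite{Wang} are infeasible, whatever the data.

Now put $K=\frac23I-A$. Then $A_2+B_2K=(2I-A)/3$ has norm at most $1/6$, and $\|B_2K\|\le6.5$. In the structured mode take $\alpha=(0,0,1)$, $P=G=I/50$, $Y=K/50$ and $\Omega^z=I$. With $e=z-\hat z$, Young's inequality gives
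\[
J_{AB}\ge\frac1{50}\Big(\frac56|z|^2+\frac13|p|^2-84.5|e|^2\Big)+2|e|^2-\frac{|z|^2}{100}
=\frac{|z|^2+|p|^2}{150}+0.31|e|^2\ge\frac{|\xi|^2}{450}.
\]
Thus $\delta^\circ\ge1/450$ for every $N$. For data as in Theorem~\ref{th:data}(iii), every consistent $\Theta_i$ is within $2\epsilon$ of the true one, so $b=3$ is valid when $\epsilon\le1/12$. By Theorem~\ref{th:data} and Lemma~\ref{lem:win}(b), the local LMIs produce a one-hop design, for a noise-to-signal ratio $\epsilon$ and a radius $r$ that do not depend on $N$. Only the four rows of each $Z_i$ have to be excited.

\subsection{Comparison with separable certificates}

On a path with $N$ even and $x_{N+1}=0$, let
\[
x_{2k-1}(t+1)=x_{2k-1}(t)+x_{2k}(t),\qquad x_{2k}(t+1)=x_{2k-1}(t)+x_{2k+1}(t)+u_{2k}(t).
\]
For $z_0=\dots=z_h=\hat z=\mathbf e$, the left side of \eqref{eq:nec} is $h\varrho(\mathbf e,\mathbf e)\ge0$. So the LMIs of \cite{Wang} fail for every $h$. Moreover, the first diagonal entry of $A+BK$ equals one for every $K$. Hence no sum of agent-wise positive definite quadratic functions decreases strictly at each step.

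Take $h=1$. The feedback $u_{2k}=-2x_{2k-1}-x_{2k}-x_{2k+1}$ makes $A_K$ a direct sum of nilpotent blocks $\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]$. Let $P$ be a small fixed multiple of $I+A_KA_K^\top$, and let $Y=KP$. By \eqref{eq:free}, the free-mode margin $\delta^\circ$ is bounded below independently of $N$. Theorem~\ref{th:data} again gives a local event-triggered design, now with a multi-hop gain, for $\epsilon$ and $r$ independent of $N$.

\section{Concluding Remarks}\label{sec:end}

The data-driven co-design of \cite{Wang} can be carried out by agents that solve independent local LMIs and average the results once. The condition is strictly weaker, and the conclusion includes exponential stability and a finite $\ell_2$-gain. Under agent-wise noise bounds and with multi-hop gains, the robust local problems recover centralized quadratic stabilizability exactly, at a radius of optimal order.

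Some limits remain. For one-hop gains with prescribed thresholds, the condition is sufficient only. The only guarantee on communication is the minimum spacing $h$ between events. Finally, $\chi$ has not been optimized, so on a small network the required ball may contain every agent. In that case $\vartheta=0$, and \eqref{eq:lmi} is a centralized LMI that still improves on \cite{Wang}.

\end{document}
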